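# Decisiveness and Dictatorship in the Hypothesis Founded Semantics of Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semantics of Loyer, Spyratos and Stamate, a server combines a logic program with a hypothesis in order to reach a decision. We ask which programs yield a decision whatever the server assumes. We consider ground programs on $n$ atoms over distributive bilattices with negation.

The programs that turn every classical hypothesis into a classical model compute exactly the group strategy-proof rules. If such a program still decides when one further truth value may be assumed, then its rule is a sequential dictatorship. Over Belnap's logic, every sequential dictatorship arises in this way. The conclusion already holds if the program decides the hypotheses with at least $\lfloor\frac12\log_2 n\rfloor$ classical entries, and over Belnap's logic this bound is optimal up to a constant factor. Over every larger bilattice, a program that decides all total hypotheses accepts a fixed set of entries and ignores the others. We also prove approximate versions for random hypotheses over finite bilattices.

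## 1 Introduction

Loyer, Spyratos and Stamate [13] study a server that must act on incomplete information. The server completes its knowledge with a *hypothesis*, keeps the part of it that the program supports, applies the clauses, and repeats. Their motivating figure is a judge who has to give a verdict. The procedure may nevertheless leave atoms undefined, even when the hypothesis has an opinion on every atom. So we ask: *which programs always let the judge decide?*

**Example 1.** Three charges $a,b,c$ stand or fall together, and each has a clause with the body
$$(a\wedge b)\vee(a\wedge c)\vee(b\wedge c).$$
Suppose the judge assumes each charge to be true or false. Two of the assumptions agree. They support each other, and they determine the third charge. The judge always decides, and he does so by majority.

Now let him assume $a$ true, $b$ false and $c$ overdefined. No part of this hypothesis is supported, and nothing is decided. One may hope to repair the clauses so that they decide in all cases and still follow the majority on classical hypotheses. We shall see that this is impossible.

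It helps to imagine that each entry of the hypothesis is supplied by a different agent, who wants her atom to receive the value she supplies. A program that always decides is then a rule for collective decisions. The possible rules depend on the values that may be assumed.

- **Two values.** The programs that map classical hypotheses to classical models compute exactly the group strategy-proof rules (Theorem 1).
- **A third value.** If such a program also decides when one further defined value may be assumed, its rule is a *sequential dictatorship*. One atom receives its assumed value, this value selects the next atom to do so, and so on (Theorem 2). Over Belnap's logic $\mathcal{FOUR}$, all these rules occur (Theorem 3).
- **All values of a larger bilattice.** The dictators can no longer depend on the hypothesis (Theorem 5).

One might suspect that the second result rests on extreme hypotheses, in which nothing is classical. We measure how far this is so. Deciding the hypotheses with at least $\lfloor\frac12\log n\rfloor$ classical entries forces dictatorship. For large $n$, deciding those with at least $6\log n+6$ does not. (Logarithms are binary.) Both bounds come from Ramsey theory. We also show that, over $\mathcal{FOUR}$, a program that decides the classical hypotheses and almost all others, in a suitable distribution, is almost constant or has an approximate dictator (Theorem 4).

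Totality for fixed semantics was studied by Papadimitriou and Yannakakis [15], who characterize the programs that are total because of their dependency graph. We quantify over hypotheses and make no syntactic restriction. Loyer and Straccia [14] later gave a different semantics for arbitrary assumptions, which we do not treat. In argumentation, Caminada and Pigozzi [5] use an operator resembling one round of [13], and Awad et al. [3] study its manipulation by agents who submit whole labellings. The rules of Theorem 1 are known in another guise, as the idempotent commutative Boolean networks [4, 11].

Theorem 2 recalls the Gibbard–Satterthwaite theorem [12, 18] and the characterizations of sequential dictatorship by Root and Ahn [17]. Its assumptions are different: there is no common outcome, and no efficiency is required. The obstruction comes from the knowledge ordering. To our knowledge, decisiveness under all hypotheses has not been studied before.

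Section 2 recalls the definitions. Section 3 describes how the semantics reacts to a change of hypothesis. Section 4 proves the theorems, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Bilattices

Every bounded distributive bilattice with negation has the form $\mathcal B=L\odot L$, where $L$ is a bounded distributive lattice [1, 9]. We assume $0\ne1$ in $L$. The values are pairs $(x,y)$ of elements of $L$. The knowledge ordering $\le_k$ is componentwise, with meet $\otimes$ and join $\oplus$. Moreover,
$$(x,y)\wedge(x',y')=(x\wedge x',\,y\vee y'),\qquad \neg(x,y)=(y,x),$$
and $\vee$ is dual to $\wedge$. All five operations are monotone for $\le_k$.

We write $\mathcal T=(1,0)$, $\mathcal F=(0,1)$, $\mathcal U=(0,0)$ and $\mathcal O=(1,1)$. The values $\mathcal T$ and $\mathcal F$ are *classical*. The case $L=\{0,1\}$ is $\mathcal{FOUR}$.

A homomorphism of bounded lattices $p:L\to\{0,1\}$, applied to both components, gives a homomorphism $\pi:\mathcal B\to\mathcal{FOUR}$ that fixes $\mathcal T,\mathcal F,\mathcal U,\mathcal O$. We call $\pi$ a *projection*. By the prime filter theorem, if $x\not\le y$ then some $p$ has $p(x)=1$ and $p(y)=0$.

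### 2.2 Programs and their semantics

A program $\mathcal P$ has a finite set $V$ of $n$ ground atoms and one clause $A\leftarrow B_A$ for each atom. Bodies are built from literals and values using $\wedge,\vee,\otimes,\oplus$. As in [13], a fact may be seen as a clause with a constant body, and we always treat it so. An atom without a clause is given $A\leftarrow A$, which likewise accepts any assumption.

An *interpretation*, or *hypothesis*, is a map $I:V\to\mathcal B$. It is *defined* at $A$ if $I(A)\neq\mathcal U$. It is *total* if it is defined everywhere, and *classical* if all its values are classical. Two interpretations are *compatible* if they agree wherever both are defined. We say that $I$ is a *part* of $J$, written $I\le J$, if $J$ agrees with $I$ wherever $I$ is defined. We obtain $I_{\mathcal O}$ from $I$ by replacing each $\mathcal U$ with $\mathcal O$.

The consequence operator is given by $T_{\mathcal P}(I)(A)=\alpha$ if $J(B_A)=\alpha$ for all $J\ge I$, and $T_{\mathcal P}(I)(A)=\mathcal U$ if there is no such $\alpha$. It is monotone for $\le$.

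An interpretation $X$ is *sound over* $I$ if it is compatible with $I$ and $X\le T_{\mathcal P}(I\oplus X)$. The parts of $H$ that are sound over $I$ are closed under $\oplus$. The greatest one is the *support* $s^H_I$. The *$H$-founded semantics* is the limit of
$$F_0=\text{everywhere }\mathcal U,\qquad F_{m+1}=T_{\mathcal P}(F_m)\oplus s^H_{F_m}.$$
It is denoted $sem^H_{\mathcal P}$ in [13]. We write $\sigma(H)$.

**Definition 1 (Decisive programs).** A program is *decisive* if $\sigma(H)$ is total for every total $H$. It is *classically decisive* if $\sigma(H)$ is classical for every classical $H$. In the latter case, the restriction of $\sigma$ to classical hypotheses is its *rule*.

We write $H[A{:=}v]$ for $H$ with the entry at $A$ changed to $v$. If $H(A)$ is classical, then $H^A=H[A{:=}\neg H(A)]$ is the *flip* of $H$ at $A$.

## 3 Changing the Hypothesis

We first describe the semantics without reference to the iteration.

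**Definition 2 (Founded interpretation).** An interpretation $I$ is *$H$-founded* if its defined atoms have ranks $\rho(A)\in\mathbb N$ such that each of them is

- *derived*: $T_{\mathcal P}(I_{<\rho(A)})(A)=I(A)$, or else
- *assumed*: $H(A)=I(A)$ and $T_{\mathcal P}(I_{\le\rho(A)})(A)=I(A)$.

Here $I_{<r}$ and $I_{\le r}$ are the restrictions of $I$ to the indicated ranks.

**Lemma 1.** *Let $\pi$ be a projection or the identity of $\mathcal B$. Let $I$ be $H$-founded and let $I'$ be $H'$-founded. If $\pi H(A)\le_k\pi H'(A)$ wherever $H$ and $H'$ are both defined, then $\pi I(A)\le_k\pi I'(A)$ wherever $I$ and $I'$ are both defined.*

**Proof.** Call an atom bad if it violates the conclusion, and choose a bad $A$ with $\rho(A)+\rho'(A)$ minimal. It cannot be assumed on both sides. Let $J=I_{<\rho(A)}$ if $A$ is derived in $I$, and $J=I_{\le\rho(A)}$ otherwise. Define $J'$ from $I'$ in the same way. At least one of the two rank bounds is strict, so no bad atom is defined in both $J$ and $J'$.

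Let $K$ extend $J$ by the values of $J'$ where $J$ is undefined, and let $K'$ extend $J'$ symmetrically. Then $\pi K\le_k\pi K'$, while $K(B_A)=I(A)$ and $K'(B_A)=I'(A)$. Formulas are monotone and $\pi$ is a homomorphism, so $\pi I(A)\le_k\pi I'(A)$. This is a contradiction. □

**Lemma 2.** *The interpretation $\sigma(H)$ is a fixpoint of $T_{\mathcal P}$. It is the greatest $H$-founded interpretation for $\le$.*

**Proof.** Suppose $F_m\le T_{\mathcal P}(F_m)$, as holds for $m=0$, and put $s=s^H_{F_m}$. Both $T_{\mathcal P}(F_m)$ and $s$ are parts of $T_{\mathcal P}(F_m\oplus s)$. Hence
$$F_m\oplus s\le F_{m+1}\le T_{\mathcal P}(F_m\oplus s)\le T_{\mathcal P}(F_{m+1}).$$
So the sequence increases, and its limit $M$ satisfies $T_{\mathcal P}(M)=M$ and $s^H_M\le M$. Ranking each atom by the stage at which it becomes defined shows that $M$ is $H$-founded.

Let $I$ be $H$-founded. Lemma 1, used in both directions, shows that $I$ and $M$ are compatible. Suppose $I_{<r}\le M$. The derived atoms of rank $r$ have their values in $T_{\mathcal P}(M)=M$. The assumed ones form a part $X$ of $H$ with
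$$X\le T_{\mathcal P}(I_{\le r})\le T_{\mathcal P}(M\oplus X).$$
Thus $X\le s^H_M\le M$, and so $I_{\le r}\le M$. Induction gives $I\le M$. □

**Definition 3.** An atom $A$ is *confirmed* at $H$ if $\sigma(H)(A)=H(A)\ne\mathcal U$. It is *idle* at $H$ if $\sigma(H[A{:=}\mathcal U])$ is total.

Idleness of $A$ does not depend on $H(A)$.

**Lemma 3.**

*(a) If $H'$ agrees with $H$ on the atoms confirmed at $H$, then $\sigma(H)\le\sigma(H')$.*

*(b) If $A$ is idle at $H$, then $\sigma(H[A{:=}v])$ is the same for all $v$.*

*(c) If $\sigma(H)$ is total, then every atom is confirmed or idle at $H$.*

**Proof.** In (a), $\sigma(H)$ is $H'$-founded, so Lemma 2 applies. For (b), apply (a) to $H[A{:=}\mathcal U]$, and note that total interpretations are maximal for $\le$. For (c), if $A$ is not confirmed, apply (a) with $H'=H[A{:=}\mathcal U]$. □

In particular, if a flip at $A$ leads from one total semantics to a different one, then $A$ is confirmed both before and after the flip.

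## 4 Decisive Programs

### 4.1 Two values

Let $g$ map classical hypotheses to classical interpretations, and let $W(H)=\{A: g(H)(A)=H(A)\}$. A set $S$ of atoms *manipulates* $g$ at $H$ if some classical $H'$, equal to $H$ outside $S$, has the following two properties:

- $g(H')(A)=H(A)$ for all $A\in S\cap W(H)$;
- $g(H')(A)=H(A)$ for some $A\in S\setminus W(H)$.

The map $g$ is *group strategy-proof* if no set ever manipulates it.

**Theorem 1.** *Over any $\mathcal B$, the following are equivalent.*

1. *$g$ is the rule of a classically decisive program.*
2. *$g(H')=g(H)$ whenever $H'$ agrees with $H$ on $W(H)$.*
3. *$g$ is group strategy-proof.*

The equivalence of 2 and 3 is a case of a familiar fact of mechanism design (see [16]). Condition 2 also describes the networks of [11, Theorem 7.1]. The clauses below are the usual hazard-free normal form (see [6]).

**Proof.** *1 implies 2.* This is Lemma 3(a).

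*2 implies 1.* Let $B_A$ be the disjunction of all consistent conjunctions of literals that force $g(\cdot)(A)=\mathcal T$. Given $H$, let $X$ be its restriction to $W(H)$. If $g(H)(A)=\mathcal T$, then $X$ is one of the disjuncts. Otherwise $X$ contradicts every disjunct. So $T_{\mathcal P}(X)=g(H)$. With rank 0 on $W(H)$ and rank 1 elsewhere, $g(H)$ is $H$-founded. Being total, it equals $\sigma(H)$.

*3 implies 2.* Let $A\notin W(H)$. Then $g(H^A)(A)=g(H)(A)$, since $\{A\}$ does not manipulate. If $g(H^A)$ and $g(H)$ differed at an atom $C$, then $\{A,C\}$ would manipulate at $H$ or at $H^A$. So $g(H^A)=g(H)$, and we can flip the atoms outside $W(H)$ one at a time.

*2 implies 3.* Suppose $S$ manipulates at $H$ through $H'$. Let $K$ equal $g(H')$ on $S$ and $H$ elsewhere. Then $K$ agrees with $H'$ on $W(H')$ and with $H$ on $W(H)$. So $g(H')=g(K)=g(H)$, a contradiction. □

### 4.2 A third value

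Fix a value $\gamma\notin\{\mathcal T,\mathcal F,\mathcal U\}$. A *$\gamma$-hypothesis* takes its values in $\{\mathcal T,\mathcal F,\gamma\}$.

**Definition 4.** A program is *$(\gamma,s)$-decisive* if it is classically decisive and $\sigma(H)$ is total for every $\gamma$-hypothesis $H$ with at least $s$ classical entries. We call these hypotheses *admissible*.

**Definition 5 (Sequential dictatorship).** A rule is a *sequential dictatorship* if it is computed by a decision tree of the following kind. Each inner node asks for the assumed value of an atom not asked before. Each leaf outputs a classical interpretation that agrees with all the answers on its path.

**Theorem 2.** *Let $\mathcal B$ and $\gamma$ be arbitrary, and let $s$ be an integer with $0\le s\le\frac12\log n$. The rule of every $(\gamma,s)$-decisive program is a sequential dictatorship.*

The case $s=0$ settles Example 1, since in the majority rule every atom can be outvoted.

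The main case of the proof is that some projection $\pi$ has $\pi\gamma\in\{\mathcal O,\mathcal U\}$. In that case, write $\alpha\sqsubseteq\beta$ for $\pi\alpha\le_k\pi\beta$ if $\pi\gamma=\mathcal O$, and for $\pi\alpha\ge_k\pi\beta$ if $\pi\gamma=\mathcal U$. Then $\mathcal T$ and $\mathcal F$ are incomparable, and both lie below $\gamma$.

Say that $H$ *refines* $H'$ if $H$ is obtained by replacing some entries $\gamma$ of $H'$ with classical values. By Lemma 1,
$$\text{if $H$ refines $H'$ and both have total semantics, then }\sigma(H)\sqsubseteq\sigma(H').\tag{1}$$

**Lemma 4.** *In the main case, the following hold for $\gamma$-hypotheses. Parts (a) and (b) assume that the program is $(\gamma,s)$-decisive.*

*(a) Let a classical $K$ refine an admissible $H$, and let $H(A)$ be classical. If $A$ is idle at $K$, then it is idle at $H$.*

*(b) Let $H$ have at least $s+1$ classical entries, one of which is an idle atom $A$. Then the same classical entries are idle at $H$ and at $H^A$.*

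*(c) Let $\sigma(H)=G$ and $\sigma(H^C)$ be total. If $H^C$ refines a hypothesis with semantics $G$, then $\sigma(H^C)=G$.*

**Proof.** (a) Let $c=\sigma(K)(A)$ and $v=\neg c$. Since $A$ is idle at $K$, (1) gives
$$c=\sigma(K[A{:=}v])(A)\sqsubseteq\sigma(H[A{:=}v])(A).$$
The last value is therefore not $v$. By Lemma 3(c), $A$ is idle at $H$.

(b) By symmetry, it suffices to exclude a classical entry $C\neq A$ that is idle at $H$ but not at $H^A$. Given such a $C$, put
$$M=\sigma(H)=\sigma(H^A)=\sigma(H^C).$$
The atom $C$ is confirmed at both $H^A$ and $H^{AC}$, so $\sigma(H^{AC})\ne M$. Thus flipping $A$ in $H^C$ changes the semantics. It follows that $M(A)=H(A)$ and $\sigma(H^{AC})(A)=\neg H(A)$.

The hypothesis $K=H^A[C{:=}\gamma]$ is admissible, and both $H^A$ and $H^{AC}$ refine it. By (1), $\sigma(K)(A)$ lies above both classical values, so it is not classical. Hence $A$ is not confirmed at $K$, and so it is idle there. Since $C$ is idle at $H$, we obtain
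$$\sigma(K)=\sigma(H[C{:=}\gamma])=M.$$
But $M(A)$ is classical, a contradiction.

(c) Otherwise $C$ is confirmed at both $H$ and $H^C$. Then (1) gives $\neg H(C)\sqsubseteq G(C)=H(C)$, which is false. □

**Proof of Theorem 2.** Write $\gamma=(x,y)$. If $x\wedge y\ne0$, some projection sends $\gamma$ to $\mathcal O$. If $x\vee y\ne1$, some projection sends it to $\mathcal U$. We treat this main case first.

Fix classical values on a set $Q$ of $q$ atoms, and consider only hypotheses that take these values. Put $Y=V\setminus Q$. We prove the following claim.

> If the rule is not constant on these classical hypotheses, then some atom of $Y$ is confirmed at all of them.

The tree is then built by asking for that atom and repeating in both branches.

Suppose the claim fails. By Lemma 3(c), each $A\in Y$ is idle at some classical hypothesis $e_A$. For $S\subseteq Y$, let $E(S)$ be the set of hypotheses that are classical on $S$ and equal to $\gamma$ on $Y\setminus S$.

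*Step 1: there is a set $S$ with $q+|S|\ge s+1$ such that $\sigma$ is constant on $E(S)$.*

If $q>s$, take $S=\emptyset$. Otherwise let $k=s+1-q$. Then
$$|Y|\ge4^s-q\ge4^{s-q}=4^{k-1}.$$
Order $Y$, and colour each pair $A<C$ with the value $e_A(C)$. Every two-colouring of the pairs of a set of size $4^{k-1}$ has a monochromatic subset of size $k$ [8]. Let $S=\{A_1<\dots<A_k\}$ be such a subset, with colour $\alpha$. Let $z\in E(S)$ equal $\alpha$ throughout $S$.

We show by induction that every $A_j$ is idle at $z$. By Lemma 4(a), $A_j$ is idle at the member of $E(S)$ that $e_{A_j}$ refines. That member agrees with $z$ on $A_{j+1},\dots,A_k$, and its entry at $A_j$ is irrelevant. So $A_j$ is idle at a hypothesis obtained from $z$ by flipping some of $A_1,\dots,A_{j-1}$. These atoms are idle at $z$ by induction. By Lemma 4(b), flipping them does not change the set of idle classical entries. Hence $A_j$ is idle at $z$.

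Lemma 4(b) now shows that all atoms of $S$ are idle throughout $E(S)$. So $\sigma$ has a constant value $G$ on $E(S)$.

*Step 2: finding a dictator.*

Choose a chain $S=S_0\subset S_1\subset\dots\subset S_l=Y$ that adds one atom at a time. All members of each $E(S_j)$ are admissible, and they are connected by flips. By Lemma 4(c), either all of them or none of them have semantics $G$.

All do for $j=0$. None do for $j=l$, since the rule is not constant. Take the first $j$ for which none do, and let $A$ be the atom of $S_j\setminus S_{j-1}$. For every $H\in E(S_j)$,
$$\sigma(H[A{:=}\gamma])=G\neq\sigma(H),$$
so $A$ is not idle at $H$. But $e_A$ refines some member of $E(S_j)$. This contradicts Lemma 4(a) and proves the claim.

*The remaining case.* Here $x$ and $y$ are complementary. Both are nonzero, because $\gamma$ is not classical. So one projection sends $\gamma$ to $\mathcal T$ and another sends it to $\mathcal F$.

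Let $H$ be classical, let $C\ne A$, and put $H'=H[C{:=}\gamma]$. This hypothesis is admissible, since $n-1\ge s$. Choose $\pi$ with $\pi\gamma=H(C)$. Lemma 1, used in both directions, gives
$$\pi\sigma(H'[A{:=}v])=\sigma(H[A{:=}v])\qquad(v=\mathcal T,\mathcal F).$$
If $A$ is idle at $H'$, the right side does not depend on $v$, so $A$ is idle at $H$. If not, then $A$ is confirmed for both values of $v$ on both sides, so it is not idle at $H$.

The same holds with $H^C$ in place of $H$. Therefore each atom is idle at all classical hypotheses or at none. Asking for the atoms of the second kind, in any order, gives the tree. □

### 4.3 Belnap's logic

In this subsection $\mathcal B=\mathcal{FOUR}$ and $\gamma=\mathcal O$. We show that Theorem 2 is sharp. The next lemma builds programs using the standard representation of monotone functions on $\mathcal{FOUR}$ (see [2]).

**Lemma 5.** *Consider a family of pairs $(X,M)$ of interpretations, with $M$ total and $X\le M$. Suppose that $X\le_k X'_{\mathcal O}$ implies $M\le_k M'$ for any two pairs. Then some program satisfies $\sigma(H)=M$ whenever $(X,M)$ is in the family and $X\le H$.*

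**Proof.** The formula $(A\otimes\mathcal T)\oplus(\neg A\otimes\mathcal F)$ has value $\mathcal O$ if the value of $A$ is $\ge_k\mathcal T$, and value $\mathcal U$ otherwise. Exchanging $A$ and $\neg A$ gives a test for $\ge_k\mathcal F$. Combining such tests with $\otimes$ gives a formula $\chi_X$ that has value $\mathcal O$ at $J$ if $X\le_k J$, and value $\mathcal U$ otherwise. Put
$$B_A=\bigoplus_{(X,M)}\chi_X\otimes M(A).$$
If $(X',M')$ is a pair and $J\ge X'$, then $X'\le_kJ\le_kX'_{\mathcal O}$, so $J(B_A)=M'(A)$. Hence $T_{\mathcal P}(X')=M'$. As in Theorem 1, $M'$ is then $H$-founded for every $H\ge X'$. □

**Theorem 3.** *Over $\mathcal{FOUR}$, the following hold.*

*(a) Every sequential dictatorship is the rule of an $(\mathcal O,0)$-decisive program.*

*(b) Let $t=\lceil2\log n\rceil+1$, and suppose $n\ge3t$. Some $(\mathcal O,3t)$-decisive program has a rule that is not a sequential dictatorship. Indeed, its rule is not constant, and no atom is confirmed at all classical hypotheses.*

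**Proof.** (a) For each leaf, let $X$ consist of the answers on its path, and let $M$ be its output. For each inner node, let $X$ consist of the answers on its path together with the value $\mathcal O$ for the atom asked there, and let $M=X_{\mathcal O}$. Every total hypothesis extends one of these $X$.

Suppose $X\le_kX'_{\mathcal O}$. Descending from the root, we see that $X$ must give every classical answer that $X'$ gives. If $X'$ belongs to a leaf, the two pairs coincide. Otherwise $M\le_kX'_{\mathcal O}=M'$. So Lemma 5 applies.

(b) Choose a classical hypothesis $e_A$ for each atom $A$, in such a way that no $t$ of them agree on $t$ atoms. This is possible by the counting argument of Erdős [7]: a random choice fails with probability at most $\binom nt^2 2^{-t(t-1)}<1$.

Let $H$ be total, and suppose that its set $cl(H)$ of classical entries has size at least $3t$. A *cluster* of $H$ is a set $J\subseteq cl(H)$ with $|J|<2t$ such that $e_A$ agrees with $H$ on $cl(H)\setminus J$ for every $A\in J$.

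Since $|cl(H)\setminus J|>t$, every cluster has size less than $t$. The union of two clusters is therefore a cluster, and there is a greatest cluster $J(H)$. Put
$$K(H)=cl(H)\setminus J(H),\qquad Z(H)=V\setminus K(H).$$
Call $H$ *plain* if $|Z(H)|<t$ and $e_A$ agrees with $H$ on $K(H)$ for every $A\in Z(H)$. Classical hypotheses are plain. Let $R(H)=Z(H)$ if $H$ is plain, and $R(H)=J(H)$ otherwise.

We associate a pair with each such $H$:

- $X_H$ is $H$ made undefined on $R(H)$.
- $M_H$ equals $H$ on $K(H)$. On $Z(H)$ it is $\mathcal F$ if $H$ is plain, and $\mathcal O$ otherwise.

Then $X_H\le H$ and $X_H\le M_H$.

To check the condition of Lemma 5, suppose $X_H\le_k(X_{H'})_{\mathcal O}$. Write $K,Z,R$ for the sets of $H$, and $K',Z'$ for those of $H'$. The hypothesis $H$ agrees with $H'$ on $K'\setminus R$. In particular, $K'\setminus R\subseteq K$.

The set $J(H')\cup(R\cap K')$ has size less than $2t$, and its complement in $cl(H')$ is $K'\setminus R$. For each of its members $A$, the hypothesis $e_A$ agrees with $H'$ on this complement. So the set is a cluster of $H'$, and maximality gives $R\cap K'=\emptyset$. Thus $K'\subseteq K$, and $H$ agrees with $H'$ on $K'$.

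If $H'$ is not plain, this gives $M_H\le_kM_{H'}$. If $H'$ is plain, then $Z'\cap cl(H)$ is a cluster of $H$, so $K\subseteq K'$. In that case $K=K'$, the hypothesis $H$ is plain, and $M_H=M_{H'}$.

Lemma 5 now gives a program with $\sigma(H)=M_H$ for all these $H$. It is $(\mathcal O,3t)$-decisive. Its rule changes fewer than $t$ entries of any hypothesis, so it is not constant. Finally, $\{A\}$ is a cluster of $e_A[A{:=}\mathcal T]$. There $A$ receives the value $\mathcal F$ and is not confirmed. □

**Example 2.** The program
$$a\leftarrow a,\qquad b\leftarrow(a\wedge b)\oplus(a\otimes\neg a)$$
is $(\mathcal O,0)$-decisive. The atom $a$ is always confirmed. If $a$ is true, then $b$ receives its assumed value. Otherwise $b$ receives the value of $a$.

The structure found in Theorem 2 has a computational consequence. A *classical model* below means a classical fixpoint of $T_{\mathcal P}$.

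**Proposition 1.** *Over $\mathcal{FOUR}$, the classical models of an $(\mathcal O,0)$-decisive program can be listed with polynomial delay. For programs that are only promised to be classically decisive, it is NP-hard to tell whether there are more than two.*

**Proof.** By Lemma 2, the classical models are exactly the values of the rule. The semantics is computable in polynomial time by the algorithm of [13].

At a node of the tree, run Step 2 with $S=\emptyset$, which is allowed since $s=0$. One hypothesis from each $E(S_j)$ suffices. This either finds the atom to ask for or shows that the node is a leaf. Different leaves have different outputs and the depth is at most $n$, so depth-first search has polynomial delay.

For hardness, take a CNF formula in variables $y_1,\dots,y_m$. Replace $y_i$ by an atom $p_i$ and $\neg y_i$ by an atom $q_i$, and conjoin $\bigwedge_i(p_i\vee q_i)$. Call the result $h$, and put $f=\bigvee_i(p_i\wedge q_i)$. Give every atom $A$ the clause $A\leftarrow f\vee(A\wedge h)$.

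If a classical $H$ makes $f$ true, its true entries found the everywhere true model. If it makes both $f$ and $h$ false, its false entries found the everywhere false model. Otherwise $H$ encodes a satisfying assignment and is itself a further model. □

Our next result is an approximate form of the existence of a dictator, in the spirit of [10]. Draw $j$ uniformly from $\{0,\dots,n\}$. Give uniformly random classical values to a uniformly random set of $j$ atoms, and give $\mathcal O$ to the others.

**Theorem 4.** *Let a program over $\mathcal{FOUR}$ be classically decisive. Let $\delta$ be the probability that the semantics of this random hypothesis is not total, and put $\varepsilon=(n+1)^2\delta$. Then either the rule takes one value on a fraction at least $1-\varepsilon$ of the classical hypotheses, or some atom is confirmed on a fraction at least $1-\varepsilon$ of them.*

**Proof.** Assume $\varepsilon<1$, and use the sets $E(S)$ with $Q=\emptyset$. By averaging, there is a chain $\emptyset=S_0\subset\dots\subset S_n=V$ with $\sum_j\delta_j\le(n+1)\delta$, where $\delta_j$ is the fraction of $E(S_j)$ whose semantics is not total. In particular $\delta_0=0$. So the everywhere $\mathcal O$ hypothesis has a total semantics $G$.

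Divide the members of the cube $E(S_j)$ that have total semantics into two classes: those with semantics $G$, and the others. By Lemma 4(c), no flip joins the two classes. A subset containing at most half the vertices of a cube has at least as many boundary edges as vertices. So the smaller class has density at most $n\delta_j$, and the larger has density at least $1-(n+1)\delta_j$.

If the class of $G$ is the larger one for $j=n$, the first alternative holds. Otherwise, for some $j$, it is the larger class at $j-1$ and the other class is the larger one at $j$. Let $A$ be the atom added at step $j$. For a fraction at least
$$1-(n+1)(\delta_{j-1}+\delta_j)\ge1-\varepsilon$$
of the $H\in E(S_j)$, the semantics $\sigma(H)$ is total and differs from $\sigma(H[A{:=}\mathcal O])=G$. At each such $H$, the atom $A$ is not idle and is therefore confirmed. By (1), it is confirmed at all classical refinements of $H$. □

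### 4.4 Larger bilattices

In Example 2, the value assumed for $a$ determines whether $b$ is consulted. Even this is impossible in a larger bilattice.

Say that $A$ is *bound* at $H$ if $\sigma(H[A{:=}\mathcal U])(A)\ne\mathcal U$, that is, if $A$ is decided without its own entry. By Lemma 3(a), an atom that is defined in $\sigma(H)$ is bound or confirmed at $H$.

**Theorem 5.** *Suppose $|L|\ge3$.*

*(a) If $A$ is defined in $\sigma(H)$ for every total $H$, then $A$ is bound at all total hypotheses or at none. Consequently, every decisive program has a set $S$ of atoms that are confirmed at all total $H$, and for total $H$ the semantics depends only on the entries in $S$.*

*(b) If $L$ is finite, there is a constant $c>0$, depending only on $L$, with the following property. For any program and any atom $A$, let $b$ and $u$ be the probabilities that $A$ is bound, respectively undefined, under a uniformly random total hypothesis. Then $u\ge c\,b(1-b)$.*

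Both parts fail over $\mathcal{FOUR}$. The second atom of Example 2 is bound with probability $2/3$ and is never undefined.

**Proof.** Choose $a\in L\setminus\{0,1\}$ and homomorphisms with $p_1(a)=1$ and $p_2(a)=0$. Let $\pi_1,\pi_2$ be the corresponding projections. Join two elements of $D=\mathcal B\setminus\{\mathcal U\}$ if they have the same image under $\pi_1$ or under $\pi_2$.

This graph is connected. If $\pi_1v\ne\mathcal U$, then $v$ is joined to one of $(a,0)$, $(0,a)$, $(a,a)$, and these three have the same image under $\pi_2$. If $\pi_1v=\mathcal U$, there are two cases. Either $\pi_2v=\mathcal U$, and $v$ is joined to $(a,a)$. Or $v$ is joined to $\pi_2v\in\{\mathcal T,\mathcal F,\mathcal O\}$, which is an element of the first kind.

We use the following observation.

> $(*)$ Let $H,H'$ be total with $\pi_iH=\pi_iH'$. If $A$ is bound at $H$ but not at $H'$, then $\sigma(H'[A{:=}v])(A)=\mathcal U$ for some $v\in D$.

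To see this, let $\beta=\sigma(H[A{:=}\mathcal U])(A)$, and choose $v\in D$ with $\pi_iv\ne\pi_i\beta$. By Lemma 3(a), $\sigma(H[A{:=}v])(A)=\beta$. If $\sigma(H'[A{:=}v])(A)$ were defined, it would equal $v$. Lemma 1, used in both directions, would then give $\pi_iv=\pi_i\beta$.

(a) By $(*)$, moving one entry along an edge of the graph does not affect whether $A$ is bound. Connectedness gives the first statement.

For a decisive program, let $S$ consist of the atoms that are never bound. They are always confirmed. Any other atom is bound at each total $H$, and so it is not confirmed for a suitable choice of its own entry. It is therefore always idle.

(b) Let $N=|D|$. Let $f_i(H)=1$ if $A$ is bound at some total hypothesis with the same image under $\pi_i$ as $H$, and let $f_i(H)=0$ otherwise. Then $f_i$ is a function of $\pi_iH$. It does not depend on $H(A)$, and it equals 1 wherever $A$ is bound.

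By $(*)$, the event that $A$ is not bound although $f_1=1$ or $f_2=1$ has probability at most $Nu$. Hence
$$\Pr[f_1\ne f_2]\le Nu,\qquad \operatorname{Var}f_1\ge b(1-b)-Nu.$$

Let $r$ be the largest correlation between a nonconstant function of $\pi_1v$ and a nonconstant function of $\pi_2v$, for $v$ uniform in $D$. The maximum is attained. If it were 1, some nonconstant function on $D$ would be constant along all edges of the graph. So $r<1$.

By Witsenhausen's theorem [19], maximal correlation is unchanged when a pair of random variables is replaced by a sequence of independent copies. So the correlation of $f_1$ and $f_2$ is also at most $r$. Writing $w_i=\operatorname{Var}f_i$, we obtain
$$Nu\ge\operatorname{Var}(f_1-f_2)\ge w_1+w_2-2r\sqrt{w_1w_2}\ge(1-r^2)\,w_1.$$
Together with the lower bound on $w_1$, this gives the result with $c=(1-r^2)/(2N)$. □

## 5 Concluding remarks

We have determined how a finite ground program can guarantee a decision. With classical hypotheses, it may use any group strategy-proof rule. If it must also decide with a third value, only sequential dictatorships remain. If it must decide with all the values of a bilattice larger than $\mathcal{FOUR}$, the dictators are fixed in advance. A designer who wants the entries of a hypothesis to outvote one another must therefore restrict the values that may be assumed, or accept some undefined answers.

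Three questions remain open. Over $\mathcal{FOUR}$, the threshold for dictatorship lies between $\lfloor\frac12\log n\rfloor$ and $6\log n+6$ classical entries, and we do not know the right constant. The programs built for Theorems 1 and 3 may be exponentially large, and it would be useful to know which rules have small programs. Finally, our arguments use the finiteness of the Herbrand base, and they do not cover programs with function symbols.
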